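\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Fsd}{F_{\sigma\delta}}
\newcommand{\bp}{\noindent{\bf Proof.} }
\newcommand{\ep}{\hfill$\Box$\medskip}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\qi}{qi}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\icr}{icr}
\DeclareMathOperator{\pr}{pr}

\title{Quasi interior and closedness-type regularity conditions along curves of convex problems: their exact relation in separable Fr\'echet spaces}
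\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} Consider an optimization problem on a separable Fr\'echet space $X$, given by a proper, convex and lower semicontinuous perturbation function with a Fr\'echet parameter space. Move the parameter along a continuous curve on which the optimal value is finite and the quasi interior hypothesis holds. Let $T_6\subseteq[0,1]$ be the set where the quasi interior regularity condition of Bo\c t and Csetnek is fulfilled, and $T_8$ the set where the closedness-type condition is fulfilled. We prove that $T_6$ is analytic, that $T_8$ is coanalytic and that some $\Fsd$ set lies between them. If $X$ is a reflexive Banach space, then $T_6$ is itself $\Fsd$. There are no other restrictions: in every infinite-dimensional separable Fr\'echet space each such pair of sets comes from a single Fenchel problem in which the difference of the domains is a dense linear subspace. It also comes from a linear conic program with quasi interior Slater points, for a cone depending on the pair. This yields sharp lower bounds on the descriptive complexity of weaker regularity conditions.

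\section{Introduction}

When the classical interior-point conditions fail, strong duality for a convex problem can still be obtained from a condition using the \emph{quasi interior} or from one of \emph{closedness type}. Bo\c t and Csetnek compared the two approaches in \cite{BC}, and we keep their labels $(RC_6)$ and $(RC_8)$. Suppose that the data are convex and lower semicontinuous, that the optimal value is finite and that the origin lies in the quasi interior of the set of feasible perturbations. Then $(RC_8)$ implies $(RC_6)$. Both can fail, as an example of Gowda and Teboulle \cite{GT} shows. The reverse implication is disproved in \cite[Examples 25 and 26]{BC}, in answer to a question of Li, Fang, L\'opez and L\'opez \cite{LFLL}. Further comparisons and refinements can be found in \cite{BC2,FM,Zal,CMNS}. To our knowledge, what is known about the relation between the two conditions consists of such implications and of individual counterexamples.

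Our purpose is to determine this relation completely for one-parameter families. We move the perturbation along a curve on which the above hypotheses hold, and ask which pairs of subsets of $[0,1]$ can be the sets of validity of $(RC_6)$ and $(RC_8)$. In a separable Fr\'echet space which is not a reflexive Banach space, the first set can be any analytic set and the second one any coanalytic set. However, inclusion is not the only link between them: one can always insert an $\Fsd$ set. We prove that this is the only further restriction, and we settle the reflexive case as well. In our Fenchel examples the feasible perturbations form a dense linear subspace. Thus even the relative algebraic interior condition holds, and of the classical hypotheses only the closedness of this subspace is missing.

Section 2 fixes the setting. In section 3 we introduce a condition which lies between $(RC_8)$ and strong duality and always holds on an $\Fsd$ set, and we derive the restrictions mentioned above. Section 4 contains the main construction and the characterization for general perturbation functions. In section 5 we carry it over to Fenchel duality and deduce lower bounds for all regularity conditions that improve on those of \cite{BC}. The last section is devoted to Lagrange duality.

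\section{Preliminaries}

All spaces are real, $\N=\{1,2,\dots\}$ and $I=[0,1]$. We call a Fr\'echet space a \emph{reflexive Banach space} if it is isomorphic to one. \emph{Affine} functions are real-valued and continuous. The convex, conic and linear hulls and the closure are denoted by $\co$, $\cone$, $\lin$ and $\cl$. A point $x$ of a convex set $U\subseteq X$ belongs to $\icr(U)$ if $\cone(U-x)$ is a linear subspace, to $\qri(U)$ if $\cl\cone(U-x)$ is a linear subspace, and to $\qi(U)$ if $\cl\cone(U-x)=X$. The last property means that no nonzero $x^*\in X^*$ attains its minimum over $U$ at $x$.

An $\Fsd$ set is a countable intersection of $F_\sigma$ sets. A subset of a Polish space is \emph{analytic} if it is empty or a continuous image of $\N^\N$, and \emph{coanalytic} if its complement is analytic. Borel sets are analytic, and analyticity is preserved by continuous images and by countable unions and intersections. The interval $I$ has analytic subsets which are not Borel and Borel subsets which are not $\Fsd$ (cf. \cite{Kec}).

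We use two standard separation results. The \emph{sandwich theorem} says that if $\varphi$ is proper and convex, $\psi$ is real-valued, convex and continuous and $-\psi\leq\varphi$, then $-\psi\leq a\leq\varphi$ for some affine $a$. The \emph{theorem of the alternative} \cite{FGH} says that if the maximum of finitely many real-valued convex functions is nonnegative on a convex set, then so is some convex combination of them.

Let $X$ and $Y$ be Fr\'echet spaces. By a \emph{perturbation function} we always mean a proper, convex and lower semicontinuous $\Phi:X\times Y\to\overline\R$. Each $y\in Y$ gives a primal-dual pair
$$(P_y)\ \ \inf_{x\in X}\Phi(x,y),\qquad (D_y)\ \ \sup_{y^*\in Y^*}\{\la y^*,y\ra-\Phi^*(0,y^*)\}.$$
If $h(y)$ denotes the value of $(P_y)$, then the value of $(D_y)$ is $h^{**}(y)$. \emph{Strong duality} holds at $y$ if these values agree and $(D_y)$ has an optimal solution. For $h(y)\in\R$ the two conditions we study read as follows:
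\begin{center}
\begin{tabular}{r|l}
$(RC_6)$ & $y\in\qi(\dom h)$ and\\
& $(y,h(y))\notin\qri\big[\co\big(\pr_{Y\times\R}(\epi\Phi)\cup\{(y,h(y))\}\big)\big]$;
\end{tabular}

\medskip
\begin{tabular}{r|l}
$(RC_8)$ & $\{(x^*,c):\exists y^*\in Y^*\mbox{ with }\Phi^*(x^*,y^*)-\la y^*,y\ra\leq c\}$\\
& is closed in $(X^*,w(X^*,X))\times\R$.
\end{tabular}
\end{center}
We say that an affine function $a$ on $X$ \emph{extends at $y$} if there is $y^*\in Y^*$ such that
$$a(x)+\la y^*,y'-y\ra\leq\Phi(x,y')\quad\forall (x,y')\in X\times Y.$$
The set in $(RC_8)$ consists of the pairs $(x^*,c)$ for which $x^*-c$ extends at $y$. In particular, a constant $c$ extends at $y$ if and only if the objective function of $(D_y)$ takes some value $\geq c$.

\begin{proposition}\label{known} Let $h(y)\in\R$.
\begin{enumerate}
\item[(i)] (cf. \cite[Proposition 9, Theorem 10 and Proposition 11]{BC}) $(RC_6)$ holds at $y$ if and only if $y\in\qi(\dom h)$ and strong duality holds at $y$.
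\item[(ii)] (cf. \cite{BJW,Bot}) $(RC_8)$ holds at $y$ if and only if every affine minorant of $\Phi(\cdot,y)$ extends at $y$ (stable strong duality).
\end{enumerate}
\end{proposition}

A continuous curve $\gamma:I\to Y$ is \emph{admissible} for $\Phi$ if $h(\gamma(t))\in\R$ and $\gamma(t)\in\qi(\dom h)$ for all $t\in I$. We then say that $(\Phi,\gamma)$ \emph{realizes} the pair $(T_6,T_8)$, where
$$T_i=\{t\in I:(RC_i)\mbox{ holds at }\gamma(t)\},\quad i\in\{6,8\}.$$
An arbitrary pair $(T_6,T_8)$ of subsets of $I$ is called \emph{$X$-compatible} if
\begin{enumerate}
\item[$\bullet$] $T_6$ is analytic and $T_8$ is coanalytic;
\item[$\bullet$] there is an $\Fsd$ set $B$ with $T_8\subseteq B\subseteq T_6$;
\item[$\bullet$] in case $X$ is a reflexive Banach space, $T_6$ is itself $\Fsd$.
\end{enumerate}

\section{An intermediate regularity condition}

In this section $X$ is a separable Fr\'echet space, $Y$ is a Fr\'echet space and $\Phi$ is a perturbation function on $X\times Y$. Fix a dense sequence $(u_i)$ in $X$ and an increasing sequence $(p_n)$ of seminorms defining its topology. If $X$ is normable, let all $p_n$ be equal to one norm. Put $\psi_{n,i}=np_n(\cdot-u_i)$ and let $\mathcal P$ be the countable set of all finite sums of these functions, including the empty sum $0$. For $\psi\in\mathcal P$ let
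$$h_\psi(y)=\inf_{x\in X}\{\Phi(x,y)+\psi(x)\},\qquad d_\psi=h_\psi^{**}.$$
Thus $d_\psi(y)$ is the dual value of the problem penalized by $\psi$. Let $D$ be the set of all $y$ for which $(D_y)$ has a finite value and an optimal solution. The following condition refers to dual problems only:
\begin{center}
\begin{tabular}{r|l}
$(RC_9)$ & $y\in D$ and $\inf_{i\in\N}d_{\psi+\psi_{n,i}}(y)=d_\psi(y)$ for all $\psi\in\mathcal P$ and $n\in\N$.
\end{tabular}
\end{center}

\begin{lemma}\label{pen} Let $y\in D$. Then $(RC_9)$ holds at $y$ if and only if $h_\psi(y)=d_\psi(y)$ for all $\psi\in\mathcal P$.\end{lemma}

\bp Since $\inf_i\psi_{n,i}(x)=0$ for all $x$, we have $\inf_ih_{\psi+\psi_{n,i}}(y)=h_\psi(y)$. This proves the ``if'' part.

Assume $(RC_9)$. As $y\in D$, the function $h$ has an affine minorant. Hence so does each of the convex functions $h_\psi\geq h$, and $d_\psi$ is the lower semicontinuous hull of $h_\psi$. Fix $\psi\in\mathcal P$ and a real number $c>d_\psi(y)$. Starting from $\psi_0=\psi$, choose recursively $\psi_n=\psi_{n-1}+\psi_{n,i_n}$ with $d_{\psi_n}(y)<c$. Then choose $(x_n,y_n)$ such that
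$$y_n\to y\quad\mbox{and}\quad\Phi(x_n,y_n)+\psi_n(x_n)<c.$$
The numbers $\Phi(x_n,y_n)\geq h(y_n)$ are bounded below, so $\psi_n(x_n)\leq M$ for some $M$ and all $n$. For $n\geq m$ this gives $p_m(x_n-u_{i_m})\leq M/m$. Hence $(x_n)$ is a Cauchy sequence. By lower semicontinuity its limit $x$ satisfies $\Phi(x,y)+\psi(x)\leq c$. Therefore $h_\psi(y)\leq d_\psi(y)$, and the reverse inequality is weak duality.\ep

\begin{theorem}\label{inter} The set of all $y\in Y$ at which $(RC_9)$ holds is $\Fsd$. At every $y$ with $h(y)\in\R$ one has
$$(RC_8)\ \Rightarrow\ (RC_9)\ \Rightarrow\ \mbox{strong duality}.$$
If $X$ is a reflexive Banach space, the second implication is an equivalence.\end{theorem}

\bp Let $L_m$, $m\in\N$, be the polars of a base of neighbourhoods of $0$ in $Y$. They are weak$^*$ compact, they cover $Y^*$, and the pairing is jointly continuous on $L_m\times Y$. If $h^*\equiv+\infty$, then $D=\emptyset$. Otherwise $D$ is the union of the sets
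$$\{y\in Y:\exists y^*\in L_m\mbox{ with }h^{**}(y)+h^*(y^*)\leq\la y^*,y\ra\}.$$
These are closed, being projections of closed sets along a compact factor. So $D$ is $F_\sigma$.

Since $d_{\psi+\psi_{n,i}}\geq d_\psi$, the equality in $(RC_9)$ holds if and only if for all rationals $c<c'$
$$d_\psi(y)>c\quad\mbox{or}\quad d_{\psi+\psi_{n,i}}(y)\leq c'\mbox{ for some }i.$$
The functions involved are lower semicontinuous and $Y$ is metrizable. Hence each of these countably many requirements defines an $F_\sigma$ set, and the first statement follows.

Let $h(y)\in\R$, assume $(RC_8)$ and take $\psi\in\mathcal P$. The sandwich theorem gives an affine $a$ with $h_\psi(y)-\psi\leq a\leq\Phi(\cdot,y)$. As $a$ extends at $y$, there is $y^*$ with $h_\psi(y)+\la y^*,y'-y\ra\leq h_\psi(y')$ for all $y'$. Hence $d_\psi(y)=h_\psi(y)$, and the case $\psi=0$ also shows that $y\in D$. Both implications now follow from Lemma \ref{pen}.

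Finally, let $X$ be a reflexive Banach space and let strong duality hold at $y$. Then $y\in D$ and $h_0(y)=d_0(y)$. For $\psi\neq0$ take $(x_k,y_k)$ with $y_k\to y$ and $\Phi(x_k,y_k)+\psi(x_k)\to d_\psi(y)$. The numbers $\Phi(x_k,y_k)$ are bounded below and $\psi$ is coercive, so $(x_k)$ has a weakly convergent subsequence. Weak lower semicontinuity gives $h_\psi(y)\leq d_\psi(y)$, and Lemma \ref{pen} applies.\ep

\begin{proposition}\label{nec} Every pair realized by $\Phi$ and an admissible curve $\gamma$ is $X$-compatible.\end{proposition}

\bp Let $B$ be the set of all $t$ such that $(RC_9)$ holds at $\gamma(t)$. By Theorem \ref{inter} and Proposition \ref{known}, $B$ is $\Fsd$, $T_8\subseteq B\subseteq T_6$, and $B=T_6$ in the reflexive Banach case. Further, $t\in T_6$ if and only if $\gamma(t)\in D$ and for every $k\in\N$ there is $x\in X$ with $\Phi(x,\gamma(t))\leq d_0(\gamma(t))+1/k$. Hence $T_6$ is analytic.

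It remains to show that $B\setminus T_8$ is analytic. The sets $K_n=\{x^*:|\la x^*,\cdot\ra|\leq np_n\}$ are weak$^*$ compact and metrizable, and they cover $X^*$. For $x^*\in K_n$ we have $x^*-c\leq\Phi(\cdot,y)$ if and only if
$$\la x^*,u_i\ra-c\leq h_{\psi_{n,i}}(y)\quad\forall i\in\N.$$
Indeed, necessity follows from $\la x^*,u_i-x\ra\leq\psi_{n,i}(x)$, and sufficiency by approximating $x$ by the points $u_i$. For $y=\gamma(t)$ with $t\in B$, Lemma \ref{pen} allows us to replace $h_{\psi_{n,i}}$ by $d_{\psi_{n,i}}$. So the triples $(t,x^*,c)\in B\times K_n\times\R$ with $x^*-c\leq\Phi(\cdot,\gamma(t))$ form a Borel set. The triples in $I\times K_n\times\R$ for which $x^*-c$ extends at $\gamma(t)$ form an $F_\sigma$ set, again by projecting along the sets $L_m$. By Proposition \ref{known}(ii), $B\setminus T_8$ is the union over $n$ of the projections onto $I$ of the differences of these two sets. Hence it is analytic.\ep

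\begin{remark}\rm The successive penalization in Lemma \ref{pen} is modelled on the proof of the Borwein--Preiss variational principle \cite{BP}. We do not propose $(RC_9)$ as a practical test. Its role is to show that an $\Fsd$ condition fits between $(RC_8)$ and strong duality, although, as we shall see, neither of these need be Borel.\end{remark}

\section{General perturbation functions}

We turn to the converse of Proposition \ref{nec}. In this section $X$ is a separable Fr\'echet space with $\dim X\geq2$, the pair $(T_6,T_8)$ is $X$-compatible and $B$ is an $\Fsd$ set with $T_8\subseteq B\subseteq T_6$. Whenever $T_6$ is $\Fsd$ we take $B=T_6$. The first lemma encodes $T_6$.

\begin{lemma}\label{code} There are a closed convex cone $S_0\subseteq X$, functionals $\rho_j\in X^*$ which are nonnegative on $S_0$, and closed sets $A_j\subseteq I$, $j\in\N$, such that:
\begin{enumerate}
\item[(i)] $E_0:=\cl\lin S_0$ equals $\{0\}$ if $B=T_6$, and has infinite codimension otherwise;
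\item[(ii)] for $t\in T_6\setminus B$ there is $e\in S_0$ such that $\la\rho_j,e\ra\geq1$ whenever $t\notin A_j$;
\item[(iii)] for $t\in I\setminus T_6$ and $e\in S_0$ there are infinitely many $j$ with $t\notin A_j$ and $\la\rho_j,e\ra\leq1/2$.
\end{enumerate}\end{lemma}

\bp If $B=T_6$, take $S_0=\{0\}$, $\rho_j=0$ and $A_j=\emptyset$. Otherwise $T_6\neq\emptyset$ and $X$ is not a reflexive Banach space. We first find $S_0$ satisfying (i) and functionals $\tau_{i,n}$, $i,n\in\N$, nonnegative on $S_0$, such that
\begin{enumerate}
\item[(a)] $\lim_n\la\tau_{i,n},e\ra=0$ for all $i\in\N$ and $e\in S_0$;
\item[(b)] for each $\alpha\in\N^\N$ there is $e\in S_0$ with $\la\tau_{i,n},e\ra\geq1$ whenever $n\leq\alpha_i$.
\end{enumerate}

If $X$ is not normable, Eidelheit's theorem \cite{Eid} provides a continuous linear surjection $Q:X\to\R^\N$. Then one can take
$$S_0=\{e:(Qe)_{2i}\geq0,\ (Qe)_{2i-1}=0\ \ \forall i\in\N\},\qquad\la\tau_{i,n},e\ra=(Qe)_{2i}/n.$$

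If $X$ is a nonreflexive Banach space, a theorem of Pt\'ak \cite{Pta} (see also \cite{Jam}) provides bounded sequences $(x_j)$ in $X$ and $(x_n^*)$ in $X^*$ such that $\la x_n^*,x_j\ra$ equals $1$ for $n\leq j$ and $0$ for $n>j$. Let $S_0$ be the closed convex cone generated by the vectors $x_{2j}$ and let $\tau_{i,n}=2^ix^*_{2n}$. The bounded sequence $(x_n^*)$ tends to $0$ at each $x_j$, which gives (a). For (b) take $e=\sum_i2^{-i}x_{2\alpha_i}$. The functionals $x^*_{2n-1}-x^*_{2n}$ vanish on $S_0$ and are biorthogonal to the vectors $x_{2n-1}$, which gives (i).

Now write $T_6=\phi(\N^\N)$ with $\phi$ continuous. For $\sigma=(\sigma_1,\dots,\sigma_m)\in\N^m$ put
$$\rho_\sigma=\sum_{i=1}^m\tau_{i,\sigma_i},\qquad A_\sigma=\cl\phi\big(\{\alpha:\alpha_i\leq\sigma_i\mbox{ for }i\leq m\}\big),$$
and enumerate the nonempty finite sequences $\sigma$ by $j\in\N$. If $t=\phi(\alpha)\notin A_\sigma$, then $\sigma_i<\alpha_i$ for some $i$. Hence (b) implies (ii).

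Let $t\notin T_6$ and $e\in S_0$. By (a) there is $\beta\in\N^\N$ with $\la\tau_{i,\beta_i},e\ra\leq2^{-i-1}$ for all $i$. Every initial segment $\beta|m$ then satisfies $\la\rho_{\beta|m},e\ra\leq1/2$. The sets $A_{\beta|m}$ decrease. If $t$ belonged to all of them, there would be $\alpha^m\in\N^\N$ with $\alpha^m_i\leq\beta_i$ for $i\leq m$ and $\phi(\alpha^m)\to t$. A subsequence of $(\alpha^m)$ would converge coordinatewise, giving $t\in T_6$. This contradiction proves (iii).\ep

Choose a plane in $X$ meeting $E_0$ only at $0$. Its sum with $E_0$ is a closed subspace $E$, which we identify with $E_0\times\R^2$ and whose elements we write as $x=(e,r,\xi)$. If $X$ is infinite-dimensional, $E$ has infinite codimension. Put
$$S=S_0\times[1,+\infty)\times\R.$$
Take a dense sequence $(e_j)$ in $S_0$ and numbers $\lambda_j>0$ such that $e_0=\sum_j\lambda_je_j$ converges. Then $e_0\pm\lambda_je_j\in S_0$, so the point $x_0=(e_0,2,0)\in S$ satisfies
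\begin{equation}\label{x0}\cl\cone(S-x_0)=E.\end{equation}

Next we construct the curve. Let $Y$ be a separable Fr\'echet space and $N\subseteq Y$ a closed subspace of infinite codimension. Take a sequence $(v_n)_{n\geq0}$, linearly independent modulo $N$, which together with $N$ spans a dense subspace. Define recursively $y_n=v_n-\sum_{i<n}\la y_i^*,v_n\ra y_i$, and choose $y_n^*\in N^\perp$ vanishing at $y_0,\dots,y_{n-1}$ with $\la y_n^*,y_n\ra=1$. This is a biorthogonal system. After rescaling it we may assume that $\sum_n(n+1)^2p(y_n)<\infty$ for every continuous seminorm $p$. Then
$$\gamma(t)=\sum_{n\geq0}t^ny_n,\quad t\in I,$$
is a continuous curve. A functional vanishing on $\gamma(I)$ vanishes at all $y_n$, so $N+\lin\gamma(I)$ is dense in $Y$.

To a polynomial $q(t)=\sum_nc_nt^n$ we attach $\widehat q=\sum_nc_ny_n^*\in N^\perp$, so that $\la\widehat q,\gamma(t)\ra=q(t)$. Put
$$\nu(y)=\sup\{\la\widehat q,y\ra:|q|\leq1\mbox{ on }I\},\qquad W=\dom\nu,\qquad G=\nu-y_0^*.$$
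The function $\nu$ is sublinear, even and lower semicontinuous, and $|\la y_n^*,\cdot\ra|\leq\nu$ for all $n$. Its domain $W$ is a dense linear subspace containing $N$ and $\gamma(I)$. Moreover $G\geq0$, and $G=0$ on $\co\gamma(I)$.

For $s\in I$ and $n\in\N$ let $\ell_{s,n}\in N^\perp$ be attached to the polynomial $t\mapsto2-2(1-(t-s)^2)^n$. From $(1-u)^n\leq1/(1+nu)$, $u\in I$, we get
\begin{equation}\label{peak}\la\ell_{s,n},\gamma(s)\ra=0,\qquad\min\{1,n(t-s)^2\}\leq\la\ell_{s,n},\gamma(t)\ra\leq2\quad\forall t\in I.\end{equation}

It remains to encode $B$ and $T_8$. Write $B=\bigcap_k\bigcup_jB_{k,j}$ with closed sets $B_{k,j}\subseteq I$ increasing in $j$, and put
$$O_{k,j}=I\setminus(A_j\cup B_{k,j}),\qquad a_{k,j}(x)=\frac1k\Big(1-\la\rho_j,e\ra-\frac rj\Big).$$
Notice that $a_{k,j}\leq1/k$ on $S$. For $s\in O_{k,j}$ fix an integer $n(k,j,s)\geq j$ such that $n(k,j,s)(t-s)^2\geq1$ for all $t\in I\setminus O_{k,j}$.

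The analytic set $I\setminus T_8$ is the projection of a $G_\delta$ subset of $[1,2]\times I$. Indeed, if it is nonempty, take the graph of a continuous map onto it from the irrationals in $[1,2]$. Passing to the complement, we obtain increasing closed sets $H_n\subseteq\R\times I$ with $\{0\}\times I\subseteq H_1$ and
\begin{equation}\label{Hn}t\in T_8\ \Leftrightarrow\ \R\times\{t\}\subseteq\bigcup_nH_n.\end{equation}
Let $\varepsilon_n$ be equal to $0$ on $H_n$ and to $1/n$ elsewhere. For $x=(e,r,\xi)\in S$ and $y\in Y$ define
\begin{align*}
F_1(x,y)&=\max\Big\{\frac1r,\ \sup_{k,j\in\N,\ s\in O_{k,j}}\big(a_{k,j}(x)-\la\ell_{s,n(k,j,s)},y\ra\big)\Big\},\\
F_2(x,y)&=\sup_{\zeta\in\R,\ s\in I,\ n\in\N}\big(2\zeta\xi-\zeta^2-\varepsilon_n(\zeta,s)-\la\ell_{s,n},y\ra\big).
\end{align*}
Let $F=F_1+F_2$ on $S\times Y$ and $F=+\infty$ elsewhere in $X\times Y$. This function is convex and lower semicontinuous. Taking $\zeta=0$ and $n=1$ we see that
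\begin{equation}\label{low}F(x,y)\geq-\la\ell_{t,1},y\ra\quad\forall(x,y)\in X\times Y\ \ \forall t\in I.\end{equation}
Since $|\la\ell_{s,n},\cdot\ra|\leq2\nu$, the function $F$ is finite on $S\times W$.

\begin{proposition}\label{core} Let $t\in I$.
\begin{enumerate}
\item[(i)] The number $\inf_xF(x,\gamma(t))$ belongs to $[0,1]$. It is $0$ if and only if $t\in T_6$.
\item[(ii)] Suppose that $a=0$, or that $t\in T_8$ and $a$ is an affine minorant of $F(\cdot,\gamma(t))$. Then there is $\ell\in N^\perp$ with $\la\ell,\gamma(t)\ra=0$ and $a(x)-\la\ell,y\ra\leq F(x,y)$ on $X\times Y$.
\item[(iii)] If $a$ is a positive constant, then no $y^*\in Y^*$ satisfies
\begin{equation}\label{ext}a(x)+\la y^*,y-\gamma(t)\ra\leq F(x,y)\quad\forall(x,y)\in S\times\co\gamma(I).\end{equation}
If $t\in T_6\setminus T_8$, the same is true for some affine minorant $a$ of $F(\cdot,\gamma(t))$.
\end{enumerate}\end{proposition}

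\bp Call $(k,j)$ \emph{active} if $t\in O_{k,j}$. By \eqref{peak}, the terms of $F_1(x,\gamma(t))$ coming from inactive pairs are nonpositive, while for an active pair the best choice is $s=t$. Further, $F_2(x,\gamma(t))\leq\xi^2$, and equality follows by taking $\zeta=\xi$, $s=t$ and $n\to\infty$. Thus for $x\in S$
\begin{equation}\label{fibre}F_1(x,\gamma(t))=\max\Big\{\frac1r,\sup_{(k,j)\ \mathrm{active}}a_{k,j}(x)\Big\}\in(0,1],\qquad F_2(x,\gamma(t))=\xi^2.\end{equation}

(i) If $t\in B$, then for each $k$ only finitely many pairs $(k,j)$ are active. Since $a_{k,j}\leq1/k$, and $a_{k,j}\leq0$ for $r\geq j$, we obtain
\begin{equation}\label{lim}\lim_{r\to\infty}F_1((0,r,0),\gamma(t))=0.\end{equation}
If $t\in T_6\setminus B$, take $e$ from Lemma \ref{code}(ii). Then $F((e,r,0),\gamma(t))=1/r$, which again tends to $0$. If $t\notin T_6$, then $t\notin B$, so there is $k$ with $t\notin B_{k,j}$ for all $j$. Lemma \ref{code}(iii) now gives $F_1(x,\gamma(t))\geq1/(2k)$ for all $x\in S$.

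(ii) For $a=0$ use \eqref{low}. Let $t\in T_8\subseteq B$ and write the minorant $a$ on $E$ as
$$a(x)=a_1(x)+2\zeta\xi-\zeta^2,\qquad a_1(x)=c+\la e^*,e\ra-\kappa r.$$
Setting $\xi=\zeta$ and using \eqref{fibre} we get $a_1\leq F_1(\cdot,\gamma(t))\leq1$ on $S$. Hence $e^*\leq0$ on $S_0$ and $\kappa\geq0$. We claim that there is a finite set $J$ of active pairs such that
\begin{equation}\label{fin}a_1(x)\leq\max\Big\{\frac1r,\max_{(k,j)\in J}a_{k,j}(x)\Big\}\quad\forall x\in S.\end{equation}
If $\kappa=0$, then $c\leq0$ by \eqref{lim}, and $J=\emptyset$ will do. If $\kappa>0$, choose $R\geq1$ with $c\leq\kappa R$ and let $J$ consist of the active pairs with $k\leq R$. This set is finite because $t\in B$. For $r\geq R$ we have $a_1(x)\leq0$. For $r<R$ the omitted active pairs satisfy $a_{k,j}(x)\leq1/k<1/r$, so the right-hand side of \eqref{fin} equals $F_1(x,\gamma(t))$. This proves the claim.

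The theorem of the alternative gives nonnegative weights $\mu_0$ and $\mu_{k,j}$, with sum $1$, such that $a_1\leq\mu_0/r+\sum_J\mu_{k,j}a_{k,j}$ on $S$. With $\ell'=\sum_J\mu_{k,j}\ell_{t,n(k,j,t)}$ it follows that $a_1(x)-\la\ell',y\ra\leq F_1(x,y)$ on $S\times Y$. By \eqref{Hn} there is $n$ with $(\zeta,t)\in H_n$, and so $2\zeta\xi-\zeta^2-\la\ell_{t,n},y\ra\leq F_2(x,y)$. Take $\ell=\ell'+\ell_{t,n}$.

(iii) Consider the convex function $\theta(y)=\inf_{x\in S}F_1(x,y)$. Given $y^*\in Y^*$ and $M\in\N$, we claim that there are $y'\in\co\gamma(I)$ and $n_0\in\N$ with
\begin{equation}\label{test}|\la y^*,y'-\gamma(t)\ra|\leq\frac1M,\qquad\inf_{s\in I,\ n\geq n_0}\la\ell_{s,n},y'\ra\geq1-\frac1M,\qquad\theta(y')\leq\frac1M.\end{equation}
Let $y'$ be the average of $\gamma(t_1),\dots,\gamma(t_M)$, where the $t_i$ are distinct and so close to $t$ that the first inequality holds. Choose $n_0$ such that their mutual distances are at least $2/\sqrt{n_0}$. For $n\geq n_0$ and $s\in I$ at most one $t_i$ satisfies $n(t_i-s)^2<1$, so \eqref{peak} gives the second inequality. For the third, evaluate $F_1(\cdot,y')$ at $(0,r,0)$ with $r=\max\{M,n_0\}$. The terms with $j\leq r$ are nonpositive. Those with $j>r$ have $n(k,j,s)\geq n_0$ and are at most $1/M$.

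If a constant $a$ and some $y^*$ satisfy \eqref{ext}, take $y=y'$ and $\xi=0$. Then $F_2\leq0$, so $a\leq2/M$. As $M$ is arbitrary, $a\leq0$.

Finally, let $t\in T_6\setminus T_8$ and choose $\zeta_0$ with $(\zeta_0,t)\notin\bigcup_nH_n$. Let $a$ be an affine function on $X$ equal to $2\zeta_0\xi-\zeta_0^2$ on $E$. It is a minorant of $F(\cdot,\gamma(t))$ by \eqref{fibre}. Suppose that \eqref{ext} holds. Take $y'$ and $n_0$ from \eqref{test} with $M=4$ and put $y_\eta=(1-\eta)\gamma(t)+\eta y'$ for $0<\eta\leq1/2$. By (i) we have $\theta(\gamma(t))=0$, hence $\theta(y_\eta)\leq\eta/4$. Use \eqref{ext} with $y=y_\eta$ and $\xi=\zeta_0$, and take the infimum over $(e,r)$. Since $F_1$ does not depend on $\xi$ and $F_2$ does not depend on $(e,r)$, this yields
$$\inf_{\zeta,s,n}\Big\{(\zeta-\zeta_0)^2+\varepsilon_n(\zeta,s)+(1-\eta)\la\ell_{s,n},\gamma(t)\ra+\eta\la\ell_{s,n},y'\ra\Big\}\leq\frac\eta2.$$
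All four summands are nonnegative. If $n\geq n_0$, the last one is at least $3\eta/4$. If $n<n_0$ and $(\zeta,s)\notin H_n$, the second one is at least $1/n_0$. In the remaining case $(\zeta,s)\in H_{n_0}$ and the sum is at least $(\zeta-\zeta_0)^2+(t-s)^2/2\geq\delta^2/2$, where $\delta>0$ is the distance from $(\zeta_0,t)$ to $H_{n_0}$. For small $\eta$ we reach a contradiction.\ep

We can now state the characterization for the general duality scheme.

\begin{theorem}\label{general} Let $X$ and $Y$ be separable Fr\'echet spaces with $\dim X\geq2$ and $\dim Y=\infty$. A pair $(T_6,T_8)$ of subsets of $I$ is realized by a perturbation function on $X\times Y$ and an admissible curve if and only if it is $X$-compatible. In this case one can arrange that $\dom h$ is a dense linear subspace and that all dual problems along the curve are solvable with value $0$.\end{theorem}

\bp Necessity is Proposition \ref{nec}. For sufficiency carry out the above construction with $N=\{0\}$ and put
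\begin{equation}\label{Phi}\Phi(x,y)=F(x,y)+G(y).\end{equation}
This is a perturbation function with domain $S\times W$. We have $\Phi\geq F$, with equality on $X\times\co\gamma(I)$. Thus $\dom h=W$, and $\gamma$ is admissible by Proposition \ref{core}(i).

By parts (ii) and (iii) of that proposition, the constant $0$ extends at $\gamma(t)$ and no positive constant does. So the dual problem is solvable with value $0$, and strong duality holds exactly for $t\in T_6$. For $t\in T_8$ every affine minorant of $\Phi(\cdot,\gamma(t))$ extends, by (ii). For $t\in T_6\setminus T_8$ some minorant does not, by (iii). For $t\notin T_6$ the positive constant $h(\gamma(t))$ is a minorant which does not extend. Proposition \ref{known} completes the proof.\ep

\begin{remark}\rm In this realization $\gamma(t)\in\icr(\dom h)\cap\qi(\dom h)$ for all $t$. One cannot ask in addition that $\dom h$ be closed, unless $T_6=T_8=I$. Indeed, $\gamma(t)$ would then be an interior point of $\dom h$, and the classical duality theorem \cite[Theorem 8]{BC} would apply to every linear perturbation of the problem. The same argument shows that $T_6=T_8=I$ along every admissible curve if $\dim Y<\infty$.\end{remark}

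\begin{remark}\rm That nonreflexivity can be used to encode analytic sets by convex objects is an idea known from the work of Kaufman \cite{Kau} and Kurka \cite{Kur} on norm-attaining functionals. Related constructions produce convex sets with long chains of weak$^*$ derived sets \cite{Ost}. Lemma \ref{code} is in this tradition. The additional difficulty here is that the encoding must not destroy stable strong duality on $B$. This is the purpose of the term $1/r$ in $F_1$: at a point of $B$ it makes each affine minorant depend on only finitely many of the functions $a_{k,j}$, as in \eqref{fin}.\end{remark}

\section{Fenchel duality}

For proper, convex and lower semicontinuous $f,g:X\to\overline\R$ let $\Phi_F(x,y)=f(x)+g(x-y)$ and $g_y=g(\cdot-y)$. Then $(P_y)$ is the problem of minimizing $f+g_y$, $(D_y)$ is its Fenchel dual and $\dom h=\dom f-\dom g$. Our conditions $(RC_6)$ and $(RC_8)$ become $(RC_6^F)$ and $(RC_8^F)$ of \cite{BC} for the pair $(f,g_y)$. The second one asks that $\epi f^*+\epi g_y^*$ be weak$^*$ closed. The stronger variant $(RC^F_{6'})$ considered in \cite{BC,BCW} is equivalent to $(RC_6^F)$ together with
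\begin{equation}\label{prime}\dom f\cap\qi(\dom g_y)\neq\emptyset.\end{equation}

\begin{theorem}\label{fenchel} Let $X$ be an infinite-dimensional separable Fr\'echet space. A pair $(T_6,T_8)$ of subsets of $I$ is realized by some $\Phi_F$ and an admissible curve if and only if it is $X$-compatible. In this case one can arrange that:
\begin{enumerate}
\item[(i)] $f$ is the indicator function of a closed subspace, which is a plane if $T_6$ is $\Fsd$;
\item[(ii)] $\dom f-\dom g$ is a dense linear subspace and \eqref{prime} holds along the curve, so that $(RC^F_{6'})$ also holds exactly on $T_6$;
\item[(iii)] all dual problems along the curve are solvable with value $0$.
\end{enumerate}\end{theorem}

\bp Only sufficiency needs a proof. Carry out the construction of section 4 with $Y=X$ and $N=E$, and define $\Phi$ by \eqref{Phi}. For $u\in W$ the series
$$Pu=\sum_{n\geq0}\la y_n^*,u\ra y_n$$
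converges. The vectors $u$ and $Pu$ have the same coordinates $\la y_n^*,\cdot\ra$, so $P$ is a linear projection of $W$. It vanishes on $E$, and its range $V$ contains $\gamma(I)$. Let $f=\delta_E$ be the indicator function of $E$ and put
$$g(u)=\Phi(u-Pu,u)\ \mbox{ for }u\in W,\qquad g(u)=+\infty\ \mbox{ otherwise}.$$
Since $\Phi(x,y)$ depends on $y$ only through its coordinates, $g$ is a proper convex function with $\dom g=S+V$ and
\begin{equation}\label{gxv}g(x+v)=F(x,v)+G(v)\quad\forall x\in E\ \ \forall v\in V.\end{equation}

To see that $g$ is lower semicontinuous, let $w_k\to u$ with $g(w_k)\leq c$. By \eqref{low}, $\nu(w_k)\leq c+\la y_0^*+\ell_{0,1},w_k\ra$, so these numbers are bounded. Hence $u\in W$, and $Pw_k\to Pu$ by dominated convergence. The lower semicontinuity of $\Phi$ gives $g(u)\leq c$.

We use the curve $-\gamma$. The set $\dom f-\dom g=E+V$ is a dense subspace containing it. For $y=-\gamma(t)$ we have $\dom g_y=S+V$, so by \eqref{x0} the point $x_0$ verifies \eqref{prime}. By \eqref{gxv},
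$$\Phi_F(x,-v)=F(x,v)\quad\forall x\in X\ \ \forall v\in\co\gamma(I).$$
Therefore the primal values are those of Proposition \ref{core}(i), and the affine functions of Proposition \ref{core}(iii) do not extend at $-\gamma(t)$. To conclude as in Theorem \ref{general}, it remains to show that each $a$ from Proposition \ref{core}(ii) does extend. This needs an argument, because $P$ need not be continuous.

Let $x^*$ be the linear part of $a$ and put
$$\omega(s)=\la x^*,\gamma(s)\ra=\sum_{n\geq0}\la x^*,y_n\ra s^n.$$
The partial sums $\omega_m$ converge to $\omega$ in $C^2(I)$. Choose $m_0$ such that $\chi=\omega-\omega_{m_0}$ satisfies $|\chi''|\leq1$, and consider the polynomial
$$q(s)=\omega_{m_0}(s)+\chi(t)+\chi'(t)(s-t)+\tfrac12(s-t)^2.$$
By Taylor's formula, $0\leq q(s)-\omega(s)\leq(s-t)^2\leq1$ on $I$. For $v\in V$ we have $\la x^*,v\ra=\lim_m\la\widehat\omega_m,v\ra$, and hence
$$\la y_0^*+x^*-\widehat q,v\ra\leq\lim_m\max_I|1+\omega_m-q|\ \nu(v)\leq\nu(v).$$
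Thus $\la x^*-\widehat q,v\ra\leq G(v)$ on $V$, and $\la x^*-\widehat q,\gamma(t)\ra=0$.

Take $\ell\in E^\perp$ from Proposition \ref{core}(ii) and put $b=a-\widehat q-\ell$. For $x\in E$ and $v\in V$ we get
$$b(x+v)=a(x)-\la\ell,v\ra+\la x^*-\widehat q,v\ra\leq F(x,v)+G(v).$$
So $b$ is an affine minorant of $g$, and $b(x+\gamma(t))=a(x)$ for $x\in E$. If $b^*$ is its linear part, then
$$\Phi_F(x,y)\geq b(x-y)=a(x)-\la b^*,y+\gamma(t)\ra\quad\forall x\in E\ \ \forall y\in X.$$
For $x\notin E$ we have $\Phi_F(x,y)=+\infty$. Hence $a$ extends at $-\gamma(t)$.\ep

\begin{example}\rm The pairs $(I,\emptyset)$ and $(\emptyset,\emptyset)$ are always compatible. So the failure of $(RC_6^F)\Rightarrow(RC_8^F)$ found in \cite{BC}, and a duality gap under the quasi interior hypothesis as in \cite{GT}, both occur along an entire curve in every infinite-dimensional separable Fr\'echet space.

Now let $X$ be $\ell^1$, $c_0$ or $\R^\N$, and let $A\subseteq I$ be Borel but not $\Fsd$. The pairs $(A,\emptyset)$ and $(I,A)$ are realized, so either condition can hold exactly on $A$. However, the pair $(A,A)$ is not realized. Whenever the two conditions agree along an admissible curve, their common set of validity is $\Fsd$.\end{example}

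Theorem \ref{fenchel} also limits every possible weakening of these conditions. By a \emph{regularity condition} we mean any property of pairs $(f,g)$ as above, with finite $\inf(f+g)$, that implies strong duality. Its \emph{traces} are the sets of all $t\in I$ for which $(f,g_{\gamma(t)})$ has the property, where $f$, $g$ and the admissible curve $\gamma$ are arbitrary.

\begin{corollary} Let $X$ be an infinite-dimensional separable Fr\'echet space.
\begin{enumerate}
\item[(i)] A regularity condition which holds whenever both $(RC^F_{6'})$ and $(RC^F_8)$ hold has every $\Fsd$ subset of $I$ as a trace. This is sharp: $(RC_9)$ is such a condition and has no other traces.
\item[(ii)] If $X$ is not a reflexive Banach space, a regularity condition which holds whenever $(RC^F_{6'})$ holds has every analytic subset of $I$ as a trace, and so has non-Borel traces. This is sharp: all traces of $(RC^F_6)$ are analytic.
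\end{enumerate}\end{corollary}

\bp For (i) realize the pair $(A,A)$ with $A$ an $\Fsd$ set, and for (ii) the pair $(A,\emptyset)$ with $A$ analytic, as in Theorem \ref{fenchel}. In both cases the condition holds for $t\in A$ by hypothesis. It fails for $t\notin A$, since strong duality fails there. Sharpness follows from Theorem \ref{inter} and Proposition \ref{nec}.\ep

\begin{remark}\rm The classical conditions $(RC_1^F)$--$(RC_5^F)$ of \cite{BC} imply $(RC_8^F)$ in the present setting. So all these conditions admit a common weakening with $\Fsd$ traces. Outside reflexive Banach spaces, the quasi interior conditions admit no weakening with Borel traces. In \cite[Remark 5(b)]{BC} one particular simplification of the requirement involving the optimal value is ruled out. Part (ii) rules out, in these spaces, every replacement which keeps the generality of the condition and makes its traces Borel.\end{remark}

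\section{Lagrange duality}

Let $Z$ be a Fr\'echet space ordered by a closed convex cone $C$. Let $\Omega\subseteq X$ be closed and convex and $f:X\to\overline\R$ proper, convex and lower semicontinuous. Let $g$ be a map from a subset of $X$ to $Z$ whose $C$-epigraph $\{(x,z):x\in\dom g,\ z-g(x)\in C\}$ is closed and convex, and suppose that $\Omega\cap\dom f\cap\dom g\neq\emptyset$. The problems
$$\inf\{f(x):x\in\Omega\cap\dom g,\ g(x)-z\in-C\},\quad z\in Z,$$
and their Lagrange duals come from the perturbation function $\Phi_L(x,z)$, which equals $f(x)$ if $x$ is feasible for $z$ and $+\infty$ otherwise. Here $(RC_6)$ and $(RC_8)$ are the conditions $(RC_6^L)$ and $(RC_8^L)$ of \cite{BC}. A \emph{quasi interior Slater point} for $z$ is a point $x'\in\Omega\cap\dom f\cap\dom g$ with $z-g(x')\in\qi(C)$. If it exists, then $z\in\qi(\dom h)$, since $\dom h\supseteq g(x')+C$.

\begin{theorem}\label{lagrange} Let $X$ be an infinite-dimensional separable Fr\'echet space. A pair $(T_6,T_8)$ of subsets of $I$ is realized by $\Phi_L$ and an admissible curve, for some $Z$, $C$, $\Omega$, $f$ and $g$ as above, if and only if it is $X$-compatible. In this case one can arrange that $Z$ is separable, that $f$ and $g$ are linear and continuous on a closed subspace containing $\Omega$, and that every problem along the curve has a quasi interior Slater point.\end{theorem}

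\bp Necessity is again Proposition \ref{nec}. For sufficiency take $\Phi$ and $\gamma$ from the proof of Theorem \ref{general} with $Y=\ell^2$. Identify $E\times\R$ with a closed subspace of $X$ and put
$$Z=E\times Y\times\R\times\R,\qquad C=\cl\cone(\epi\Phi\times\{1\}),\qquad\Omega=S\times\R.$$
Let $f(x,\lambda)=\lambda$ and $g(x,\lambda)=-(x,0,\lambda,0)$, both with domain $E\times\R$, and use the curve $z(t)=(0,\gamma(t),0,1)$. As $\epi\Phi$ is closed, $(x,y,\lambda,1)\in C$ if and only if $\Phi(x,y)\leq\lambda$. Hence the primal value at $z(t)$ is $\inf_xF(x,\gamma(t))$.

Let $\lambda_0>\Phi(x_0,\gamma(t))$, and suppose that $(x^*,y^*,\alpha,\beta)\in Z^*$ is nonnegative on $C$ and vanishes at $(x_0,\gamma(t),\lambda_0,1)$. Varying $\lambda_0$ gives $\alpha=0$. Then $(x^*,y^*)$ attains its minimum over $S\times W$ at $(x_0,\gamma(t))$. By \eqref{x0} and the density of the subspace $W$ it is zero, and so $\beta=0$. Thus $(x_0,\lambda_0)$ is a quasi interior Slater point, and the curve is admissible.

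On $E\times\R$ the affine minorants of $\Phi_L(\cdot,z(t))$ are the functions
$$a(x)+(1-\mu)\lambda,\quad\mbox{where }\mu\geq0\mbox{ and }a\leq\mu F(\cdot,\gamma(t))\mbox{ on }S.$$
Those with $\mu=0$ extend with the multiplier $0$. Let $\mu>0$, and suppose that Proposition \ref{core}(ii) applies to $a/\mu$ and gives $\ell$. Writing $a=x^*+c$, we see that the functional
$$\la z^*,(x,y,\lambda,\beta)\ra=\mu\lambda+\mu\la\ell,y\ra-\la x^*,x\ra-c\beta$$
is nonnegative on $C$. If $(x,\lambda)$ is feasible for $z$, then
$$0\leq\la z^*,z+(x,0,\lambda,0)\ra=\la z^*,z-z(t)\ra+\mu\lambda-a(x).$$
So the minorant extends with the multiplier $-z^*$. In particular, the constant $0$ always extends, and for $t\in T_8$ all minorants do.

Conversely, suppose that an affine function $a(x)$ not depending on $\lambda$ extends at $z(t)$. Taking $z=(0,y,0,1)$ and $\lambda=F(x,y)$, with $x\in S$ and $y\in\co\gamma(I)$, we obtain \eqref{ext} for some $y^*$. Hence the functions of Proposition \ref{core}(iii) do not extend, and we conclude as in Theorem \ref{general}.\ep

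\begin{remark}\rm If $T_6$ is $\Fsd$, the programs just constructed have three scalar variables and $Z$ is isomorphic to $\ell^2$. The cone $C$ depends on the pair $(T_6,T_8)$. For a prescribed cone, such as $\ell^p_+$, the restrictions of Proposition \ref{nec} remain valid, but we do not claim that every compatible pair occurs.\end{remark}

\end{document}
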